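# Overlap Determines the Stability of Bagged Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Sun (2026) computed the limiting expected instance instability and feature instability of bagged least squares, for isotropic Gaussian features and an isotropic random signal. We determine both instabilities for ridge and ridgeless ensembles with any well-conditioned covariance, a non-Gaussian design, and a response that need not follow a linear model. The formulas hold for the realized dataset and come with error rates. They cover the resampling coupling of Ma and Sun and also the shared-seed coupling. Under the latter, a constant number of bagging rounds, instead of order $n$, approaches the infinite-bagging level. In the isotropic case we recover their limits and correct one entry. With correlated features, we show that feature bagging can increase feature instability by an arbitrarily large factor. The proof uses a model-free principle that extracts instabilities of order $1/n$ from order-one approximations for two overlapping fits.

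**Keywords:** stability, bagging, feature instability, ridge regression, correlated features, universality.

## 1 Introduction

The instance instability (II) of a predictor is the mean squared change in its prediction when one training instance is deleted. Ma and Sun (2026) introduced the corresponding measure for deleting one feature, the feature instability (FI). Their Theorem 1 gives the limits of both for least squares bagged over instances and features.

That theorem assumes $x\sim N(0,I)$, independent Gaussian noise and $\beta^*\sim N(0,I/d)$, and it averages over the dataset. In this model the features are exchangeable and none can stand in for another. Yet the effect of deleting a feature depends on how well the others replace it. This leads to the question:

> *How stable is a bagged regression, on the dataset at hand, when its features are correlated?*

Our contributions are as follows.

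1. Theorem 1 gives deterministic equivalents, with error rates, for II and FI conditional on the data. It allows any covariance with spectrum in a fixed interval $[1/K,K]$, sub-Gaussian designs, misspecified responses, and ridge or ridgeless base learners.
2. The same theorem gives exact constants when the original and reduced runs share their seed. The cost of using only $B$ rounds is then $O(1/(nB))$, against order $1/B$ under the coupling of Ma and Sun.
3. Corollary 1 recovers their isotropic limits and restores a missing factor in one entry. Corollary 2 shows that the benefit of feature bagging can reverse under correlation.
4. Proposition 1, valid for any base learner, converts an approximation of the inner product of two overlapping fits into an approximation of the instability.

Section 2 fixes definitions, Section 3 states the results for regression, and Section 4 presents the model-free principle. All proofs are in the appendix.

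### 1.1 Related Works

**Stability.** Leave-one-out stability is a classical route to generalization (Bousquet and Elisseeff, 2002). Soloff et al. (2024a,b) bound it for bagging with any bounded base learner, and Barber and Samworth (2026) extend such bounds to general perturbations. These are worst-case guarantees and do not identify the instability of a given estimator. The closest exact result is Theorem 1 of Ma and Sun (2026). Pintelas (2026) computes a different quantity of order $1/n$, the covariance of cross-validation losses, using overlapping ridge fits and the Hoeffding decomposition.

**Bagging.** The risk of an ensemble is determined by inner products of pairs of fits.

- For isotropic designs subsampled on both axes, these were computed by LeJeune et al. (2020) and Ando and Komaki (2023).
- For instance subsampling under general covariance, they were computed by Patil et al. (2023). Patil and Du (2023) study such ensembles without a response model.
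- Ruben and Pehlevan (2023) treat subsampling of correlated features by the replica method. Patil and LeJeune (2024) treat sketches that are asymptotically free of the data, which coordinate subsampling need not be.

Proposition 2 below is a formula of this type for both axes and general covariance. Formally differentiating the known instance-subsampling formulas suggests our II constants when all features are used. Their errors, however, are not known to be $o(1/n)$, so subtracting two of them does not prove a stability limit. Proposition 1 supplies that step on both axes.

## 2 Basic Concepts

### 2.1 Instance and Feature Bagging

The dataset $\mathcal D=(X,y)$ has $n$ instances and $d$ features. Each bagging round draws independent uniform subsets $\mu\subseteq[n]$ and $\nu\subseteq[d]$ of sizes $m$ and $s$. It fits a vector $\beta^{\mu\nu}\in\mathbb R^d$ supported on $\nu$. Put $p=m/n$ and $q=s/d$. The bagged estimator $\bar\beta$ averages $B$ independent rounds.

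After feature $j$ is deleted, each round keeps $\mu$ and uses a uniform $s$-subset of $[d]\setminus\{j\}$. We consider two couplings with the original run.

- **Resampling.** The new subset is independent of $\nu$. This is the coupling in Theorem 1 of Ma and Sun.
- **Shared seed.** The seed is a random ordering of the features, and a round takes the first $s$ that are available. The new subset, written $\nu^j$, equals $\nu$ if $j\notin\nu$. Otherwise $j$ is replaced by a uniform element outside $\nu$.

Instance deletion is defined in the same way with the axes exchanged.

### 2.2 Stability

Let $\Sigma=\mathbb E xx^\top$. At an independent test point, the mean squared difference between two linear predictors is $\|\beta-\beta'\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. Define

$$
\mathrm{II}_B=\frac1n\sum_{i=1}^n\mathbb E\big[\|\bar\beta-\bar\beta^{-i,:}\|_\Sigma^2\mid\mathcal D\big],\qquad
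\mathrm{FI}_B=\frac1d\sum_{j=1}^d\mathbb E\big[\|\bar\beta-\bar\beta^{:,-j}\|_\Sigma^2\mid\mathcal D\big].
$$

Let $\xi_j$ be the change in one round's fit when feature $j$ is deleted. Set

$$
\Delta_F^{=}=\frac1d\sum_j\mathbb E\big[\|\xi_j\|_\Sigma^2\mid\mathcal D\big],\qquad
\Delta_F^{\ne}=\frac1d\sum_j\big\|\mathbb E[\xi_j\mid\mathcal D]\big\|_\Sigma^2 ,
$$

and define $\Delta_I^{=},\Delta_I^{\ne}$ likewise. Since the rounds are conditionally independent,

$$
\mathrm{II}_B=\frac{\Delta_I^{=}}B+\frac{B-1}B\Delta_I^{\ne},\qquad
\mathrm{FI}_B=\frac{\Delta_F^{=}}B+\frac{B-1}B\Delta_F^{\ne}. \tag{1}
$$

The infinite-bagging terms $\Delta^{\ne}$ are the same under both couplings. Jensen's inequality gives $\Delta^{\ne}\le\Delta^{=}$.

## 3 Stability under Model Assumptions

### 3.1 Basic Settings

**Generating distribution.** Fix $K\ge2$.

**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d. copies of $(x,y)$, and the following hold.

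1. $x=\Sigma^{1/2}z$ with $K^{-1}I\preceq\Sigma\preceq KI$. The coordinates of $z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.
2. $(\mathbb E|y|^r)^{1/r}\le Kr^K$ for all $r\ge1$.
3. $m,s\ge n/K$ and $d\le Kn$. The penalty satisfies $0\le\lambda\le K$.
4. If $\lambda<1/K$, then $|s/m-1|\ge1/K$ and the coordinates of $z$ have densities bounded by $K$.

No relation between $y$ and $x$ is assumed. Put $\theta=\mathbb E[zy]$, $\varepsilon=y-z^\top\theta$ and $\sigma^2=\mathbb E\varepsilon^2$. Then $\mathbb E[z\varepsilon]=0$, and $\beta^*=\Sigma^{-1/2}\theta$ gives the best linear predictor.

**Bagged ridge estimator.** The base fit $\beta^{\mu\nu}$ minimizes

$$
\frac1m\sum_{i\in\mu}(y_i-x_i^\top\beta)^2+\lambda\|\beta\|^2
$$

over vectors supported on $\nu$. For $\lambda=0$ we take the minimum-norm minimizer.

**Population quantities.** Let $V_\nu\in\mathbb R^{d\times s}$ select the coordinates in $\nu$, let $\Sigma_\nu=V_\nu^\top\Sigma V_\nu$, and put

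$$
P_\nu(\kappa)=\Sigma^{1/2}V_\nu(\Sigma_\nu+\kappa I)^{-1}V_\nu^\top\Sigma^{1/2}.
$$

If $\lambda=0$ and $s<m$, set $\kappa=0$. Otherwise let $\kappa$ be the unique positive solution of

$$
\frac\lambda\kappa+\frac1m\mathbb E_\nu\operatorname{tr}P_\nu(\kappa)=1. \tag{2}
$$

Write $P_\nu=P_\nu(\kappa)$, $M=\mathbb E P_\nu$ and $M_{-j}=\mathbb E[P_\nu\mid j\notin\nu]$. The infinite ensemble and the single fit are each described by four numbers:

$$
\begin{aligned}
a_\infty&=\tfrac1n\operatorname{tr}M^2, & a_1&=\tfrac1m\mathbb E\operatorname{tr}P_\nu^2,\\
R_\infty&=\sigma^2+\|(I-M)\theta\|^2, & R_1&=\sigma^2+\mathbb E\|(I-P_\nu)\theta\|^2,\\
G_\infty&=\textstyle\sum_j\|(M-M_{-j})\theta\|^2, & G_1&=\textstyle\sum_j\mathbb E\|(P_\nu-P_{\nu^j})\theta\|^2,\\
T_\infty&=\tfrac1n\textstyle\sum_j\|M-M_{-j}\|_F^2, & T_1&=\tfrac1m\textstyle\sum_j\mathbb E\|P_\nu-P_{\nu^j}\|_F^2 .
\end{aligned}
$$

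These expectations are over feature subsets only and involve no training data.

### 3.2 Stability Analysis

**Theorem 1.** *Let Assumption 1 hold. Assume $p\le1-1/K$ for instance deletion and $q\le1-1/K$ for feature deletion. There is $C=C(K)$ such that, for $n\ge C$, each quantity in Table 1 differs from its equivalent by at most $C$ times the listed rate, in $L^2$ over $\mathcal D$. All the equivalents are at most $C$. Through (1), they determine $\mathrm{II}_B$ and $\mathrm{FI}_B$ for every $B$.*

**Table 1.** Deterministic equivalents of the instability terms.

| Quantity | Coupling | Equivalent | Rate |
|---|---|---|---|
| $n\Delta_I^{\ne}$ | either | $\dfrac{R_\infty a_\infty}{(1-a_\infty)^2}$ | $n^{-1/2}\log^2n$ |
| $d\Delta_F^{\ne}$ | either | $\dfrac{G_\infty}{1-a_\infty}+\dfrac{R_\infty T_\infty}{(1-a_\infty)^2}$ | $n^{-1/2}\log^2n$ |
| $n\Delta_I^{=}$ | shared seed | $\dfrac{2R_1a_1}{(1-a_1)^2}$ | $n^{-1/4}$ |
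| $d\Delta_F^{=}$ | shared seed | $\dfrac{G_1}{1-a_1}+\dfrac{R_1T_1}{(1-a_1)^2}$ | $n^{-1/4}$ |
| $\Delta_I^{=}$ | resampling | $\dfrac{2R_1}{1-a_1}-\dfrac{2R_1}{1-pa_1}$ | $n^{-1/2}$ |
| $\Delta_F^{=}$ | resampling | $\dfrac{2R_1}{1-a_1}-\dfrac{2R_\infty}{1-a_\infty/p}$ | $n^{-1/2}$ |

The equivalents depend on the law of $(x,y)$ only through its second moments. This proves the universality that Ma and Sun mention without proof, for the designs in Assumption 1.

Feature instability has two sources. The term $G$ is the instability of the population fit with penalty $\kappa$, and $T$ measures the change in the directions along which the residual is overfitted. Estimation from finite data inflates them by $(1-a)^{-1}$ and $(1-a)^{-2}$, respectively.

The number of rounds needed depends on the coupling. Under resampling, $\Delta^=$ is typically of order one, so reaching the $1/n$ scale takes $B\gtrsim n$. Under a shared seed,

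$$
0\le\mathbb E[\mathrm{FI}_B-\mathrm{FI}_\infty]\le\frac{C}{dB},\qquad
0\le\mathbb E[\mathrm{II}_B-\mathrm{II}_\infty]\le\frac{C}{nB},
$$

so the required ensemble size does not grow with $n$ or $d$.

**Corollary 1 (Uncorrelated features).** *If $\Sigma$ is diagonal, then $M=q\Sigma(\Sigma+\kappa I)^{-1}$ and*

$$
G_\infty=\tfrac d{d-1}\|M\theta\|^2,\quad T_\infty=\tfrac d{d-1}a_\infty,\quad G_1=\tfrac2q\|M\theta\|^2,\quad T_1=2a_1,
$$

$$
a_1=\frac{a_\infty}{pq},\qquad R_1=R_\infty+(q^{-1}-1)\|M\theta\|^2 .
$$

*In the model of Ma and Sun, let $d/n\to\gamma$ with $\gamma q\ne p$, and let the ratio on the perturbed axis be fixed below one. Put $\varphi=\min\{q,p/\gamma\}$. The expectations of the quantities in Table 1 converge to the values obtained from $a_\infty=\gamma\varphi^2$, $R_\infty=\sigma^2+(1-\varphi)^2$ and $\|M\theta\|^2=\varphi^2$. In particular,*

$$
n\,\mathbb E\Delta_F^{\ne}\to\frac{\varphi^2(\gamma\sigma^2+1+\gamma-2\gamma\varphi)}{\gamma(1-\gamma\varphi^2)^2}.
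$$

This reproduces fifteen of the sixteen entries in their Table 1. The remaining entry is the bias part of $n\,\mathbb E\Delta_F^{\ne}$ for $\gamma q>p$, which equals

$$
\frac{p^2(1-2p+\gamma)}{\gamma(\gamma-p^2)^2}.
$$

Their table omits the factor $1/\gamma$, although the last display of their bias calculation contains it.

**Corollary 2 (Feature bagging can destabilize).** *Fix $\varrho\in(0,1)$. Let $x$ be Gaussian with $\Sigma$ block diagonal, each block being $\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}$. Let $y=x^\top\beta^*$, where $\beta^*$ has equal coordinates and $\|\beta^*\|_\Sigma=1$. Take $n=4d\to\infty$ and $\lambda=0$. Ordinary least squares on all available features satisfies*

$$
d\cdot\mathrm{FI}\le18(1-\varrho)+o_P(1).
$$

*Feature bagging with $p=1$ and $q=1/2$ satisfies $d\cdot\mathrm{FI}_B\ge1/8-o_P(1)$, for every $B$ and both couplings.*

The ratio is unbounded as $\varrho\uparrow1$. The full fit replaces a deleted feature by its partner, whereas a bagged fit has the partner available only half of the time.

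## 4 Model-free Stability from Overlaps

Consider the $N_0$-subsets of $[N]$, with $\pi=N_0/N\in(0,1)$. Write $S'\sim S$ if the two sets differ by one exchange. Let $(S_t)_{t\ge0}$ be the stationary chain that jumps to each adjacent set at rate $1/N$, and let $S_\infty$ be an independent copy of $S_0$. For a Hilbert-valued function $f$ on these subsets, define

$$
\Phi_f(t)=\mathbb E\langle f(S_0),f(S_t)\rangle,\qquad
\mathcal Lf(S)=\frac1N\sum_{S'\sim S}\big(f(S)-f(S')\big).
$$

With $S$ uniform and $S^j$ as in Section 2.1, put

$$
\mathcal I_\infty(f)=\sum_j\|\mathbb Ef(S)-\mathbb Ef(S^j)\|^2,\qquad
\mathcal I_1(f)=\sum_j\mathbb E\|f(S)-f(S^j)\|^2 .
$$

These expectations are over subsets. The function $f$ may depend on random data, and $L^2$ refers to that randomness.

**Proposition 1 (Transfer principle).** *Let $g,h$ be deterministic Hilbert-valued functions. Suppose that $\Phi_g(0)\le C_0$ and $\max\{\pi,\Phi_h(0)\}\le1-1/C_0$. Suppose also that, for some $\epsilon\in[1/N,1/2]$,*

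$$
\sup_{t\in[0,\infty]}\Big\|\Phi_f(t)-\frac{\Phi_g(t)}{1-\Phi_h(t)}\Big\|_{L^2}\le\epsilon. \tag{3}
$$

*Then the following hold, with errors in $L^2$ and constants depending only on $C_0$.*

*(i) We have*

$$
\mathcal I_\infty(f)=\frac{\mathcal I_\infty(g)}{1-\Phi_h(\infty)}+\frac{\Phi_g(\infty)\,\mathcal I_\infty(h)}{(1-\Phi_h(\infty))^2}+O\big(\epsilon\log^2(1/\epsilon)\big).
$$

*(ii) If also $\mathbb E_S\|\mathcal Lf\|^2$, $\mathbb E_S\|\mathcal Lg\|^2$ and $\mathbb E_S\|\mathcal Lh\|^2$ have $L^2$ norm at most $C_0$, then*

$$
\mathcal I_1(f)=\frac{\mathcal I_1(g)}{1-\Phi_h(0)}+\frac{\Phi_g(0)\,\mathcal I_1(h)}{(1-\Phi_h(0))^2}+O(\sqrt\epsilon).
$$

The underlying idea is classical for Boolean functions: the slopes at the two ends of the noise-stability curve are the degree-one weight and the total influence (O'Donnell, 2014, Chapter 2). Proposition 1 shows that both slopes survive an approximation error much larger than $1/N$. It requires no symmetry among the coordinates.

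The next result supplies (3) for regression. Put

$$
F^{\mu\nu}=(\sigma,\ \theta-\Sigma^{1/2}\beta^{\mu\nu}),\qquad
g_\nu=(\sigma,\ (I-P_\nu)\theta),\qquad
\delta_\nu=\tfrac1m|\operatorname{tr}P_\nu-\operatorname{tr}M| .
$$

**Proposition 2 (Two fits).** *Under Assumption 1, for $n\ge C(K)$ and any fixed subsamples $(\mu,\nu)$ and $(\mu',\nu')$,*

$$
\Big\|\Big(1-\frac{|\mu\cap\mu'|}{m^2}\operatorname{tr}(P_\nu P_{\nu'})\Big)\langle F^{\mu\nu},F^{\mu'\nu'}\rangle-\langle g_\nu,g_{\nu'}\rangle\Big\|_{L^2}\le C(K)\big(n^{-1/2}+\delta_\nu+\delta_{\nu'}\big).
$$

## 5 Conclusion

The instabilities of a bagged linear predictor concentrate around functionals of the population second moments. These functionals show that a shared seed makes small ensembles sufficient, and that correlation can reverse the benefit of feature bagging.

The theorem does not cover unbounded condition numbers or the ridgeless interpolation threshold, and we do not claim that its rates are optimal. The recursive subsampling bounds of Ma and Sun are a separate matter and are not treated here.

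## References

- Ando, R. and Komaki, F. (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.
- Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, 18.
- Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 23.
- LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. arXiv:1910.04743.
- Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.
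- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Patil, P. and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496.
- Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. arXiv:2210.11445.
- Patil, P. and LeJeune, D. (2024). Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. arXiv:2310.04357.
- Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.
- Ruben, B. S. and Pehlevan, C. (2023). Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. arXiv:2307.03176.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
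- Soloff, J. A., Barber, R. F. and Willett, R. (2024a). Bagging provides assumption-free stability. arXiv:2301.12600.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024b). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## S.1 Contents Related to the Model-free Principle

We use the known spectrum of the exchange chain (Diaconis and Shahshahani, 1987; Filmus, 2016). The operator $\mathcal L$ has eigenvalues

$$
\ell_k=k(N+1-k)/N,\qquad 0\le k\le\min\{N_0,N-N_0\}.
$$

Its eigenspace for $k=0$ consists of the constants. Its eigenspace for $k=1$ is spanned by $\chi_j=\mathbf 1\{j\in S\}-\pi$. If $W_k(f)$ is the mean squared norm of the $k$th component of $f$, then

$$
\Phi_f(t)=\sum_kW_k(f)e^{-t\ell_k}.
$$

**Proof of Proposition 1.** (i) We have $\mathbb Ef(S)-\mathbb Ef(S^j)=\mathbb E[f\chi_j]/(1-\pi)$. The Gram matrix of the $\chi_j$ is $\pi(1-\pi)\frac N{N-1}$ times an orthogonal projection. Hence

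$$
\mathcal I_\infty(f)=\frac N{N-1}\frac{\pi}{1-\pi}W_1(f). \tag{S.1}
$$

This is the equality behind the bound of Soloff et al. (2024a,b).

Put $\rho=e^{-t}\in[0,1/2]$. We have $\ell_k=k$ for $k\le1$. For $k\ge2$ we have $k/2\le\ell_k\le k$ and $k-\ell_k\le k^2/N$, so

$$
|\rho^{\ell_k}-\rho^k|\le N^{-1}k^2\rho^{k/2}\log(1/\rho)\le C/N .
$$

By (3), $\|\Phi_f(0)\|_{L^2}\le C$. Therefore the power series

$$
\Psi(\rho)=\sum_kW_k(f)\rho^k-\frac{\sum_kW_k(g)\rho^k}{1-\sum_kW_k(h)\rho^k}
$$

satisfies $\|\Psi(\rho)\|_{L^2}\le C\epsilon$ on $[0,1/2]$. Its coefficients have $L^2$ norm at most $C$, because both terms have nonnegative coefficients whose sum is bounded in $L^2$. Truncating at degree $D=\lceil\log_2(1/\epsilon)\rceil$ thus changes $\Psi$ by $O(\epsilon)$ on this interval.

Markov's inequality for polynomials states that $|P'(0)|\le4D^2\sup_{[0,1/2]}|P|$ for real $P$ of degree at most $D$. Pairing with unit vectors extends it to polynomials with coefficients in $L^2$. So $\|\Psi'(0)\|_{L^2}\le CD^2\epsilon$, where

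$$
\Psi'(0)=W_1(f)-\frac{W_1(g)}{1-\Phi_h(\infty)}-\frac{\Phi_g(\infty)W_1(h)}{(1-\Phi_h(\infty))^2}.
$$

Applying (S.1) to $f$, $g$ and $h$ proves (i).

(ii) By the definition of $S^j$,

$$
\mathcal I_1(f)=\frac{\mathbb E\sum_{S'\sim S}\|f(S)-f(S')\|^2}{N-N_0}=\frac{2\,\mathbb E\langle f,\mathcal Lf\rangle}{1-\pi}=-\frac{2\Phi_f'(0)}{1-\pi}. \tag{S.2}
$$

The spectral expansion gives $0\le\Phi_f''\le\mathbb E_S\|\mathcal Lf\|^2$ and $|\Phi_f'|^2\le\Phi_f(0)\Phi_f''(0)$, and likewise for $g$ and $h$. Hence $\Xi=\Phi_f-\Phi_g/(1-\Phi_h)$ satisfies $\|\Xi''(t)\|_{L^2}\le C$ for all $t$. Taylor's formula gives $\|\Xi'(0)\|_{L^2}\le2\epsilon/t+Ct$. Take $t=\sqrt\epsilon$ and apply (S.2) to $f$, $g$ and $h$. ∎

**Lemma S.1.** *If a real function $\phi(S,S')$ changes by at most $c$ under one exchange in either argument, then $\operatorname{Var}\phi(S_0,S_t)\le Nc^2$ for all $t\in[0,\infty]$.*

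**Proof.** We use a standard path coupling. Start two chains at $A\cup\{j\}$ and $A\cup\{j'\}$. For $a\in A$ and $b\notin A\cup\{j,j'\}$, pair their moves as

$$
(a\to b,\ a\to b),\qquad(a\to j',\ a\to j),\qquad(j\to b,\ j'\to b).
$$

Let the moves $j\to j'$ and $j'\to j$ occur alone. Moves of the first kind keep the chains adjacent. The remaining $N$ moves merge them, so they merge at rate one.

Thus, if $\psi$ is $c$-Lipschitz for exchanges, then $\psi_t=e^{-t\mathcal L}\psi$ is $ce^{-t}$-Lipschitz. The total jump rate is at most $N/4$. The quadratic variation of the martingale $u\mapsto\psi_{t-u}(S_u)$ therefore gives

$$
\operatorname{Var}(\psi(S_t)\mid S_0)\le\frac N4\int_0^tc^2e^{-2u}\,du\le\frac{Nc^2}8 .
$$

Letting $t\to\infty$ gives the same bound under the uniform law. Apply the conditional bound to $\phi(S_0,\cdot)$, and the uniform bound to the $2c$-Lipschitz function $\mathbb E[\phi(S_0,S_t)\mid S_0]$. The total variance is at most $5Nc^2/8$. ∎

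## S.2 Contents Related to Bagged Linear Regression

Constants $c,C$ depend only on $K$. Write $Y=O_*(\epsilon)$ if, for each $r$, we have $(\mathbb E\|Y\|^r)^{1/r}\le C(K,r)\epsilon$ once $n\ge C(K,r)$. Matrices carry the operator norm unless stated otherwise. Such bounds multiply by Hölder's inequality, and all of them are uniform over the subsamples. We extend the data to $2n$ i.i.d. rows, so that every overlap $0\le|\mu\cap\mu'|\le m$ is possible.

We use three standard facts.

- **(F1)** For fixed $v$ and $A$, we have $v^\top z=O_*(\|v\|)$ and $z^\top Az-\operatorname{tr}A=O_*(\|A\|_F)$. The matrix $Z$ with rows $z_i^\top$ satisfies $\mathbb P(\|Z\|>u\sqrt n)\le2e^{-cu^2n}$ for $u\ge C$ (Vershynin, 2018, Proposition 2.6.1 and Theorems 6.2.1 and 4.4.5).
- **(F2)** If a vector has independent coordinates with densities bounded by $K$, its orthogonal projection onto a $k$-dimensional subspace has density at most $(C'K)^k$, with $C'$ absolute (Rudelson and Vershynin, 2015, Theorem 1.1).
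- **(F3)** Let $Y$ be a real function of the rows. If, for each $i$, $Y-Y_i=O_*(1/n)$ for some $Y_i$ not depending on row $i$, then $Y-\mathbb EY=O_*(n^{-1/2})$. This follows from Burkholder's inequality, since each Doob martingale increment is $O_*(1/n)$.

### S.2.1 Useful Lemmas

For a symmetric matrix $H$, let $H_S^{-1}$ denote the inverse of its principal submatrix on $S$, padded with zeros. We write $S+k$ and $S-j$ for adding and removing an index.

**Lemma S.2.** *Let $u^S=H_S^{-1}b$. Suppose $\Lambda\ge1$ bounds $\|H\|$ and every $\|H_{S'}^{-1}\|$ with $|S'\triangle S|\le2$. If $\mathcal L$ acts by exchanges within a fixed set of $N$ indices, then $\|\mathcal Lu^S\|\le6\Lambda^5\|b\|$.*

**Proof.** For $k\notin S$, block inversion gives

$$
u^{S+k}-u^S=c_k(I-H_S^{-1}H)e_k,\qquad c_k=(H_{S+k}^{-1})_{kk}\,(b-Hu^S)_k .
$$

The sum of these vectors over any set of $k$ has norm at most $2\Lambda^2\cdot\Lambda\cdot2\Lambda^2\|b\|$.

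For $S'=S+k$ and $j\in S$,

$$
u^{S'}-u^{S'-j}=\varsigma_j\,u_j^{S'}H_{S'}^{-1}e_j,\qquad \varsigma_j=(H-HH_{S'-j}^{-1}H)_{jj}.
$$

Since $|\varsigma_j|\le2\Lambda^3$, the sum over any set of $j$ has norm at most $2\Lambda^5\|b\|$.

Now write $u^S-u^{S+k-j}=(u^S-u^{S+k})+(u^{S+k}-u^{S+k-j})$, sum over $j$ and $k$, and divide by $N$. ∎

We represent the base fit as such a linear system. Set $(\omega,\omega')=(1,\lambda)$ if $s\le m$, and $(\omega,\omega')=(\lambda,1)$ if $s>m$. Define

$$
H=\begin{pmatrix}\omega'I&X^\top/\sqrt m\\ X/\sqrt m&-\omega I\end{pmatrix},\qquad b=\begin{pmatrix}0\\ y/\sqrt m\end{pmatrix}. \tag{S.3}
$$

The indices are the features followed by the instances. For $S=\nu\sqcup\mu$, the feature part of $u^S$ is $\beta^{\mu\nu}$. This is the primal ridge formula when $s\le m$ and the dual one when $s>m$, including $\lambda=0$. Also $b=O_*(1)$.

**Lemma S.3.** *For (S.3) and fixed $S=\nu\sqcup\mu$, the hypothesis of Lemma S.2 holds almost surely with $\Lambda=O_*(1)$.*

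**Proof.** By (F1), $H=O_*(1)$. The singular value decomposition of the subsampled design splits $H_{S'}$ into blocks $\begin{pmatrix}\omega'&\varsigma\\ \varsigma&-\omega\end{pmatrix}$, of determinant $-(\lambda+\varsigma^2)$, and scalar blocks $\omega'$ or $-\omega$. This settles the case $\lambda\ge1/K$.

If $\lambda<1/K$, the scalar blocks equal $\pm1$ for large $n$, and it remains to bound the least singular value. The subsampled design is $Z_\mu W\Sigma_\nu^{1/2}$, where $W=\Sigma^{1/2}V_\nu\Sigma_\nu^{-1/2}$ has orthonormal columns. Let $Y$ be whichever of $Z_\mu W$ and its transpose is tall. Its size is $N_1\times N_2$, with $N_1\asymp n$ and $N_2\le(1-\eta)N_1$ for some $\eta=\eta(K)>0$.

For a unit vector $v$, the density of $Yv$ is at most $C^{N_1}$. Indeed, by (F2), $Z_\mu Wv$ in the first case and $Z_\mu^\top v$ in the second have independent coordinates with bounded densities. In the second case we apply (F2) once more, to the projection $W^\top$. Therefore $\mathbb P(\|Yv\|\le2t\sqrt{N_1})\le(Ct)^{N_1}$.

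Take a $t^{1+\eta}$-net of the unit sphere with at most $(3t^{-1-\eta})^{N_2}$ points. If $\|Y\|\le t^{-\eta}\sqrt{N_1}$ and $s_{\min}(Y)\le t\sqrt{N_1}$, some net point has $\|Yv\|\le2t\sqrt{N_1}$. For all $t\le t_0(K)$ this gives

$$
\mathbb P\big(s_{\min}(Y)\le t\sqrt{N_1}\big)\le(Ct^{\eta^2})^{N_1}+2\exp(-ct^{-2\eta}n)\le t^{c'n}.
$$

The same estimate holds for each of the $O(n^2)$ sets $S'$. A union bound and integration in $t$ finish the proof. ∎

**Lemma S.4.** *We have $\kappa\le C$, $a_\infty/p\le a_1\le1-c$ and $\mathbb E\delta_\nu^2\le C/n$. One exchange in $\nu$ changes $P_\nu$ by a matrix of rank at most two and norm at most one. Moreover $\|\mathcal LP_\nu\|\le C$.*

**Proof.** When $\kappa>0$, (2) gives $\kappa\le\lambda+Ks/m$. We have $0\preceq P_\nu\preceq I$, and $a_\infty/p\le a_1$ by Jensen's inequality. For the bound on $a_1$ there are three cases.

- If $\lambda\ge1/K$, then $a_1\le1-\lambda/\kappa$.
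- If $s/m\le1-1/K$, then $a_1\le s/m$.
- If $s/m\ge1+1/K$, then (2) gives $1\ge(s/m)/(1+K\kappa)$. So $\kappa\ge K^{-2}$, and $a_1\le\max_\nu\|P_\nu\|\le K/(K+\kappa)$.

Adding one index changes $P_\nu$ by rank one, which gives the statement about exchanges. Lemma S.1 then bounds $\mathbb E\delta_\nu^2$. The last claim is Lemma S.2 for the matrix $\Sigma+\kappa I$, with right side $\Sigma^{1/2}v$ for an arbitrary unit vector $v$. ∎

### S.2.2 Proof of Proposition 2

Steps 1 and 2 follow the usual leave-one-out resolvent method (Bai and Silverstein, 2010).

**Step 1: deleting one row.** Let $J$ be the feature block of $H_S^{-1}$. On the coordinates $\nu$ it equals $\omega(\lambda I+X_{\mu\nu}^\top X_{\mu\nu}/m)^{-1}$ if $\omega>0$, and the projection onto $\ker X_{\mu\nu}$ if $\omega=0$. In particular $J\succeq0$. A subscript $-i$ means that row $i\in\mu$ is removed from $S$. Put

$$
\tau_i=\omega+\tfrac1mx_i^\top J_{-i}x_i,\qquad
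\tau=\omega+\tfrac1m\mathbb E\operatorname{tr}(\Sigma J),\qquad
\hat\varepsilon_i=y_i-x_i^\top\beta_{-i}.
$$

Block inversion gives $(H_S^{-1})_{ii}=-1/\tau_i$ and

$$
J=J_{-i}-\frac{J_{-i}x_ix_i^\top J_{-i}}{m\tau_i},\qquad
\beta=\beta_{-i}+\frac{J_{-i}x_i\hat\varepsilon_i}{m\tau_i}. \tag{S.4}
$$

It also turns the feature rows of the equations defining $u^S$ and $H_S^{-1}$ into

$$
\omega'V_\nu^\top\beta=\frac1m\sum_{i\in\mu}\frac{V_\nu^\top x_i\hat\varepsilon_i}{\tau_i},\qquad
V_\nu^\top\Big(\omega'J+\frac1m\sum_{i\in\mu}\frac{x_ix_i^\top J_{-i}}{\tau_i}\Big)V_\nu=I. \tag{S.5}
$$

By Lemma S.3 and (F1), the quantities $J$, $J_{-i}$, $\beta$, $\beta_{-i}$, $1/\tau_i$ and $\hat\varepsilon_i$ are $O_*(1)$. By (S.4), $\operatorname{tr}\Sigma(J-J_{-i})=O_*(1)$. So (F1) and (F3) give $\tau_i=\tau+O_*(n^{-1/2})$. Since $\mathbb E\tau_i\ge1/\mathbb E\tau_i^{-1}$, we get $c\le\tau\le C$ and

$$
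\zeta_i:=\tau/\tau_i=1+O_*(n^{-1/2}).
$$

Set $A=\Sigma^{1/2}J\Sigma^{1/2}/\tau$ and $w=\theta-\Sigma^{1/2}\beta$. Then $\hat\varepsilon_i=\varepsilon_i+z_i^\top w_{-i}$, and (S.4) becomes

$$
A=A_{-i}-\frac{\zeta_i}mA_{-i}z_iz_i^\top A_{-i},\qquad
w=w_{-i}-\frac{\zeta_i\hat\varepsilon_i}mA_{-i}z_i. \tag{S.6}
$$

**Step 2: the means of one fit.** Take expectations in (S.5) and replace $1/\tau_i$ by $1/\tau$. Testing against fixed unit vectors and using (F1) shows that the error has norm $O(n^{-1/2})$. In the same way, (S.4) gives $\|\mathbb E(J-J_{-i})\|=O(1/n)$ and $\|\mathbb E(\beta-\beta_{-i})\|=O(n^{-1/2})$.

Row $i$ is independent of the fit without it, so $\mathbb E[x_i\hat\varepsilon_i]=\Sigma(\beta^*-\mathbb E\beta_{-i})$. With $\kappa_\nu=\omega'\tau$, we obtain

$$
(\Sigma_\nu+\kappa_\nu I)V_\nu^\top\mathbb E\beta=V_\nu^\top\Sigma\beta^*+O(n^{-1/2}),\qquad
(\Sigma_\nu+\kappa_\nu I)\frac{V_\nu^\top(\mathbb EJ)V_\nu}\tau=I+O(n^{-1/2}).
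$$

Hence $\mathbb EA=P_\nu(\kappa_\nu)+O(n^{-1/2})$ and $\mathbb Ew=(I-P_\nu(\kappa_\nu))\theta+O(n^{-1/2})$.

If $\omega'=0$, then $\kappa_\nu=\kappa=0$. Otherwise let $\psi(u)=\lambda/u+\operatorname{tr}P_\nu(u)/m$. Dividing the definition of $\tau$ by $\tau$ gives $\psi(\kappa_\nu)=1+O(n^{-1/2})$, while (2) gives $|\psi(\kappa)-1|=\delta_\nu$. Since $\psi'\le-c$ on $(0,C]$, it follows that $|\kappa_\nu-\kappa|\le C(n^{-1/2}+\delta_\nu)$. The map $u\mapsto P_\nu(u)$ is Lipschitz on $[0,\infty)$, so

$$
\|\mathbb EA-P_\nu\|+\|\mathbb Ew-(I-P_\nu)\theta\|\le C(n^{-1/2}+\delta_\nu). \tag{S.7}
$$

**Step 3: concentration for two fits.** Mark the second fit by primes and put

$$
Q=\sigma^2+\langle w,w'\rangle=\langle F^{\mu\nu},F^{\mu'\nu'}\rangle,\qquad U=\tfrac1m\operatorname{tr}(AA').
$$

Delete row $i$ from each fit that contains it. By (S.6), $U$ changes by $O_*(1/n)$, because the updates have rank one and norm $O_*(1)$.

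The same holds for $Q$. The two updates of $w$ and $w'$ are $O_*(n^{-1/2})$, so their inner product is $O_*(1/n)$. A linear term such as $\zeta_i\hat\varepsilon_iz_i^\top A_{-i}w'_{-i}/m$ is $O_*(1/n)$ by (F1), since $A_{-i}w'_{-i}$ is independent of row $i$.

The means of $Q$ and $U$ depend on $\mu,\mu'$ only through $k=|\mu\cap\mu'|$. Call them $Q_k$ and $U_k$; they are bounded. By (F3),

$$
Q=Q_k+O_*(n^{-1/2}),\qquad U=U_k+O_*(n^{-1/2}). \tag{S.8}
$$

**Step 4: a recursion in the overlap.** Fix $k<m$. In this step, $(A,w)$ and $(A',w')$ denote fits on $m-1$ rows each, with $k$ rows in common. Adding the same fresh row to both gives overlap $k+1$. Adding independent fresh rows gives overlap $k$.

For a fresh row $(z,\varepsilon)$, denote the updates in (S.6) by

$$
v=\zeta\hat\varepsilon Az/m,\qquad \Gamma=\zeta Azz^\top A/m,
$$

and define $v',\Gamma'$ using the same row. Let $\mathbb E_0$ integrate over that row only. Terms linear in the updates have equal means in the two experiments. Therefore

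$$
Q_{k+1}-Q_k=\mathbb E\langle v,v'\rangle-\mathbb E\langle\mathbb E_0v,\mathbb E_0v'\rangle,
$$

$$
m(U_{k+1}-U_k)=\mathbb E\operatorname{tr}(\Gamma\Gamma')-\mathbb E\operatorname{tr}(\mathbb E_0\Gamma\;\mathbb E_0\Gamma').
$$

Testing against unit vectors gives

$$
\|\mathbb E_0[\zeta\hat\varepsilon z]\|\le(\mathbb E_0\zeta^2\hat\varepsilon^2)^{1/2},\qquad
\|\mathbb E_0[\zeta zz^\top]\|\le C(\mathbb E_0\zeta^2)^{1/2}.
$$

So $\mathbb E_0v$ and $\mathbb E_0\Gamma$ are $O_*(1/n)$. The two subtracted terms are thus $O(n^{-2})$ and $O(n^{-1})$, respectively.

By (F1) and Step 3, $z^\top AA'z/m=U_k+O_*(n^{-1/2})$. Consequently

$$
m\langle v,v'\rangle=U_k\hat\varepsilon\hat\varepsilon'+O_*(n^{-1/2}),\qquad
\operatorname{tr}(\Gamma\Gamma')=U_k^2+O_*(n^{-1/2}).
$$

Since $\mathbb E[z\varepsilon]=0$, we have $\mathbb E[\hat\varepsilon\hat\varepsilon']=\sigma^2+\mathbb E\langle w,w'\rangle=Q_k+O(1/n)$. This proves

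$$
U_{k+1}=U_k+\frac{U_k^2}m+O(n^{-3/2}),\qquad Q_{k+1}=Q_k+\frac{U_kQ_k}m+O(n^{-3/2}). \tag{S.9}
$$

**Step 5: solving the recursion.** Put $\eta_k=(1-kU_0/m)U_k-U_0$. By (S.9),

$$
\eta_0=0,\qquad\eta_{k+1}=(1+U_k/m)\eta_k+O(n^{-3/2}).
$$

Hence $\eta_k=O(n^{-1/2})$ for $k\le m$. The increments of $(1-kU_0/m)Q_k$ equal $Q_k\eta_k/m+O(n^{-3/2})=O(n^{-3/2})$. Summing them gives

$$
(1-kU_0/m)Q_k=Q_0+O(n^{-1/2}).
$$

At overlap zero the fits are independent, so $Q_0=\sigma^2+\langle\mathbb Ew,\mathbb Ew'\rangle$ and $U_0=\operatorname{tr}(\mathbb EA\,\mathbb EA')/m$, now for the full fits. Substituting (S.7) and using (S.8) completes the proof. ∎

### S.2.3 Proof of Theorem 1

Run the exchange chain on the perturbed axis, with the following choices. The symbol $(F^{\mu\nu})_\mu$ denotes an element of $L^2$ of the uniform law of $\mu$, and similarly for $\nu$. Matrix values of $h$ carry the Frobenius norm.

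| Target | $f$ | $g$ | $h$ |
|---|---|---|---|
| $d\Delta_F^{\ne}=\mathcal I_\infty(f)$ | $\nu\mapsto\mathbb E_\mu F^{\mu\nu}$ | $g_\nu$ | $P_\nu/\sqrt n$ |
| $d\Delta_F^{=}=\mathcal I_1(f)$, shared seed | $\nu\mapsto(F^{\mu\nu})_\mu$ | $g_\nu$ | $P_\nu/\sqrt m$ |
| $n\Delta_I^{\ne}=\mathcal I_\infty(f)$ | $\mu\mapsto\mathbb E_\nu F^{\mu\nu}$ | $\sqrt{R_\infty}$ | $\sqrt{na_\infty}\,\mathbf 1_\mu/m$ |
| $n\Delta_I^{=}=\mathcal I_1(f)$, shared seed | $\mu\mapsto(F^{\mu\nu})_\nu$ | $\sqrt{R_1}$ | $\sqrt{a_1/m}\,\mathbf 1_\mu$ |

**Verifying (3).** In each row, $\Phi_f(t)$ is an average of $Q=\langle F^{\mu\nu},F^{\mu'\nu'}\rangle$. The pair of subsets on the perturbed axis is $(S_0,S_t)$. The pair on the other axis is independent of it, and consists of independent sets in rows 1 and 3 and equal sets in rows 2 and 4.

Put $\alpha=|\mu\cap\mu'|\operatorname{tr}(P_\nu P_{\nu'})/m^2$. In all four rows,

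$$
\mathbb E\alpha=\Phi_h(t),\qquad\mathbb E\langle g_\nu,g_{\nu'}\rangle=\Phi_g(t),\qquad\Phi_h(t)\le\Phi_h(0)\le a_1\le1-c .
$$

The factors $|\mu\cap\mu'|/m$ and $\operatorname{tr}(P_\nu P_{\nu'})/m$ are bounded, and each changes by $O(1/n)$ under an exchange. Lemma S.1 gives $\operatorname{Var}\alpha\le C/n$.

Average Proposition 2 over the subsets and replace $\alpha$ by its mean. Minkowski's inequality, the bound $Q=O_*(1)$ and Lemma S.4 give

$$
\|(1-\Phi_h(t))\Phi_f(t)-\Phi_g(t)\|_{L^2}\le C\,\mathbb E\big[n^{-1/2}+\delta_\nu+\delta_{\nu'}+|\alpha-\mathbb E\alpha|\big]\le Cn^{-1/2}.
$$

Thus (3) holds with $\epsilon=Cn^{-1/2}$.

Lemmas S.2 and S.3 give $\mathcal LF^{\mu\nu}=O_*(1)$ on either axis, and averaging preserves this bound. On the feature axis, Lemma S.4 bounds $\mathcal Lg$ and $\mathcal Lh$. On the instance axis, $\mathcal Lg=0$ and $\mathcal Lh=h-\mathbb Eh$. Both parts of Proposition 1 therefore apply. By (S.1) and (S.2), the resulting equivalents are bounded.

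**Identifying the constants.** In row 1,

$$
(\Phi_g(\infty),\Phi_h(\infty),\mathcal I_\infty(g),\mathcal I_\infty(h))=(R_\infty,a_\infty,G_\infty,T_\infty).
$$

In row 2,

$$
(\Phi_g(0),\Phi_h(0),\mathcal I_1(g),\mathcal I_1(h))=(R_1,a_1,G_1,T_1).
$$

In rows 3 and 4, $g$ is constant, and direct calculation gives $\mathcal I_\infty(\mathbf 1_\mu)=m^2/(n-1)$ and $\mathcal I_1(\mathbf 1_\mu)=2m$. So row 3 has $\Phi_h(\infty)=a_\infty$ and $\mathcal I_\infty(h)=a_\infty+O(1/n)$. Row 4 has $\Phi_h(0)=a_1$ and $\mathcal I_1(h)=2a_1$. This proves the first four lines of Table 1.

Under resampling, average over the deleted index. The redrawn subset is then uniform and independent of the original one. Hence, exactly,

$$
\Delta^{=}=2\Phi_f(0)-2\Phi_f(\infty),
$$

with $f$ from row 2 or row 4. The pair $(\Phi_g(\infty),\Phi_h(\infty))$ equals $(R_\infty,a_\infty/p)$ in row 2 and $(R_1,pa_1)$ in row 4. The last two lines of Table 1 follow from (3). ∎

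### S.2.4 Proofs of the Corollaries

**Proof of Corollary 1.** For diagonal $\Sigma$ we have $P_\nu=q^{-1}M\operatorname{diag}(\mathbf 1_\nu)$. Thus $\mathbb EP_\nu^2=M^2/q$, which gives $a_1$ and $R_1$.

The diagonal matrix $M-M_{-j}$ has entry $M_{jj}$ at $j$ and $-M_{kk}/(d-1)$ at $k\ne j$. Hence $\sum_j(M-M_{-j})^2=\frac d{d-1}M^2$. For each $k$ we have $\sum_j\mathbb P(k\in\nu\triangle\nu^j)=2q$, so $\sum_j\mathbb E(P_\nu-P_{\nu^j})^2=2M^2/q$. These identities give the $G$ and $T$ terms.

If $\Sigma=I$ and $\lambda=0$, the definition of $\kappa$ gives $M=\min\{q,m/d\}I$. Condition on $\beta^*$ and apply Theorem 1 to $y/(\|\beta^*\|^2+\sigma^2)^{1/2}$. All quantities are quadratic in $y$, so the errors are multiplied by $\|\beta^*\|^2+\sigma^2$. The equivalents are affine in $\|\beta^*\|^2$, whose mean is one. Taking expectations finishes the proof. ∎

**Proof of Corollary 2.** Let $j'$ be the partner of feature $j$. The full least-squares fit is $\beta^*$. The vector $\beta^*-\beta_j^*(e_j-e_{j'})$ does not use feature $j$, and its squared $\Sigma$-distance from $\beta^*$ is $2(1-\varrho)(\beta_j^*)^2$. The reduced fit has no larger training error than this vector. Hence

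$$
\|\beta^*-\beta^{:,-j}\|_\Sigma^2\le2(1-\varrho)(\beta_j^*)^2\operatorname{cond}(Z^\top Z).
$$

By the Bai–Yin theorem (Bai and Silverstein, 2010), the extreme eigenvalues of $Z^\top Z/n$ tend to $(1\pm1/2)^2$. The condition number therefore tends to $9$. Summing over $j$ and using $\|\beta^*\|^2\le1$ gives the first claim.

For the ensemble, $\kappa=0$, so $P_\nu$ is the orthogonal projection onto $\operatorname{span}\{\Sigma^{1/2}e_k:k\in\nu\}$. Let $v=(e_j+e_{j'})/\sqrt2$. Then $v^\top P_\nu v$ equals $1$, $(1+\varrho)/2$ or $0$ according as $\nu$ contains two, one or none of $j,j'$. At $q=1/2$ this gives

$$
v^\top(M-M_{-j})v=\tfrac14+O(1/d).
$$

These matrices are block diagonal, and the restriction of $\theta$ to this block is $\sqrt{2/d}\,v$. Therefore

$$
G_\infty\ge d\cdot\frac2d\Big(\frac14+O(1/d)\Big)^2\to\frac18 .
$$

By (1) and Theorem 1, $d\cdot\mathrm{FI}_B\ge d\Delta_F^{\ne}\ge G_\infty-o_P(1)$. ∎
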